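# On the Iteration Complexity of First-Order Algorithms with Arbitrary Side-Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arjevani and Shamir showed that oblivious first-order algorithms, whose coefficients depend only on time and on the parameters $L$ and $\mu$, need $\tilde\Omega(\sqrt\kappa\ln(1/\epsilon))$ iterations on $L$-smooth $\mu$-strongly convex functions, where $\kappa=L/\mu$. They also showed an $\Omega(\sqrt{L/\epsilon})$ bound for $\mu=0$. We extend these bounds to algorithms which are far from oblivious. With scalar coefficients in dimension $d$, the first bound holds even if the algorithm is given $d^2/\ln^2\kappa$ arbitrary bits about the function, and an analogous statement holds for the second. On quadratics, we determine the transition exactly: $\Delta d^2/\ln^2\kappa$ bits speed up the Chebyshev method by an asymptotic factor of $2^{\Delta/(2\pi^2)}$. We also show that $d-1$ continuous real-valued measurements cannot improve the Chebyshev rate at all, whereas $d$ measurements give finite termination on quadratics.

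## 1 Introduction

The step sizes of first-order methods are rarely fixed without looking at the problem. They are tuned by trial runs, derived from spectral estimates, or changed by restart and backtracking rules. We ask how much this can help in solving
$$\min_{x\in\mathbb R^d}f(x),$$
where $f$ is $L$-smooth, is $\mu$-strongly convex for some $\mu\ge0$, and has a minimizer of norm at most $R$. We denote this class by $\mathcal F$, the minimal value of $f$ by $f^*$, and the condition number by $\kappa=L/\mu$.

In the oracle model, accelerated gradient descent is optimal when the dimension is large [12, 13]. The sharp bounds of Drori and Taylor [8] for $k$ iterations assume $d\ge2k+1$. The recent bounds for randomized algorithms on quadratics [7, 15] also let $d$ grow with $k$. Some such condition is needed, since the center of gravity method makes only $O(d\ln(1/\epsilon))$ queries, and conjugate gradients minimizes a quadratic in $d$ steps.

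Arjevani and Shamir [3] removed the condition on the dimension by restricting the structure of the algorithm. Their main theorem states that every *oblivious $p$-CLI* has iteration complexity
$$\tilde\Omega\big(\sqrt\kappa\ln(1/\epsilon)\big)\quad(\mu>0),\qquad\Omega\big(\sqrt{L/\epsilon}\big)\quad(\mu=0).\tag{1}$$
Later work treats finite sums and random coefficients [4], and gives stronger bounds for gradient descent without momentum [10]. In all of these results the coefficients are chosen independently of the function. This leaves two questions:

- The proof of (1) picks the hard function after the coefficients are fixed. Does (1) survive if the coefficients are picked after seeing the function? Devoting one coordinate to each candidate schedule handles only $d$ candidates, that is, $\log_2d$ bits of information.
- Complete knowledge of the spectrum defeats (1) on quadratics. How much information is needed before (1) starts to fail?

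Our contributions are as follows, stated here for scalar coefficients.

- In Section 3, we prove (1) for algorithms which use up to $d^2/\ln^2\kappa$ bits of arbitrary side-information. The general statement contains the main theorem of [3], including matrix coefficients, as the case of zero bits.
- In Section 4.1, we show that on quadratics this number of bits has the optimal order. We find the exact leading constant of the iteration complexity across the transition.
- In Section 4.2, we show that for continuous real-valued side-information, the threshold on quadratics is exactly $d$ numbers.

## 2 Framework

### 2.1 Definitions

We use the update rule of [3].

**Definition 1 (Schedule).** A schedule consists of an integer $p\ge1$ and real $d\times d$ matrices $A^{(k)}_{il},B^{(k)}_{il}$. On a function $f$, it starts from $x^{(0)}_1=\dots=x^{(0)}_p=0$ and generates
$$x^{(k+1)}_i=\sum_{l=1}^p\Big(A^{(k)}_{il}\nabla f(x^{(k)}_l)+B^{(k)}_{il}x^{(k)}_l\Big).\tag{2}$$
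It *solves $f$ to accuracy $\epsilon$ in $k$ iterations* if $f(x_p^{(k)})-f^*\le\epsilon$.

The stochastic $p$-CLIs of [3] are those whose expected iterates obey (2), with the error measured at the expected output. They are therefore included.

**Definition 2 (Algorithm with $b$ bits).** An algorithm with $b$ bits of side-information is a list of at most $2^b$ schedules. It solves $f$ if at least one of its schedules does. The list may depend on $L,\mu,R,d,\epsilon$ and $k$.

Thus the bits may be any function of $f$, and computing them is free.

**Definition 3 (Multiplicity).** An algorithm has multiplicity $n$ if, in one fixed orthonormal basis, each of its coefficients is block diagonal with $n$ identical blocks of size $d/n$.

Every algorithm has multiplicity $1$. Algorithms with scalar coefficients, such as gradient descent, the heavy-ball method and accelerated gradient descent, have multiplicity $d$.

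### 2.2 Classes of Algorithms and Scope

Definition 2 covers the following classes.

- **Oblivious algorithms** with side-information $\{L,\mu\}$. Here $b=0$.
- **Tuned algorithms**, which select one of $2^b$ schedules by grid search, by a learned predictor, or from a $b$-bit summary of the Hessian.
- **Adaptive algorithms with discrete decisions**, such as restarts, bounded backtracking, or step sizes stored in finite precision. If each iteration chooses among $2^w$ options, then $b=wk$. Returning the best point visited adds $\log_2(pk)$ bits.

We also consider **randomized algorithms**, in which the list is drawn at random, independently of $f$.

## 3 Lower Bounds on the Iteration Complexity of Non-Oblivious $p$-CLIs

**Theorem 1.** *Suppose that an algorithm of multiplicity $n$ with $b$ bits solves every quadratic in $\mathcal F$ to accuracy $\epsilon$ in $k$ iterations.*

1. *If $\mu>0$, $\kappa\ge4$ and $b\le(n/\ln\kappa)^2$, then*
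$$k\ge\frac{\sqrt\kappa}{160}\,\ln\frac{\mu R^2}{100\,\epsilon}.$$
2. *If $\mu=0$, $LR^2\ge1200\,\epsilon$ and $b\le\big(n/\ln(LR^2/\epsilon)\big)^2$, then*
$$k\ge\frac1{3000}\sqrt{LR^2/\epsilon}.$$

*Both statements also hold for a randomized algorithm which solves each quadratic with probability at least $\varsigma\in(0,1/2]$, with $b$ replaced by $b+\log_2(1/\varsigma)$.*

Theorem 1 strengthens (1) in three respects.

- For $b=0$ and $n=1$, it gives (1) for all oblivious $p$-CLIs in every dimension. For scalar coefficients, it replaces one schedule by the best of $2^{d^2/\ln^2\kappa}$ schedules, chosen in hindsight.
- It only needs $d\ge\sqrt b\ln\kappa$, however many iterations are made. By comparison, the span argument of [13] tolerates adaptive scalar coefficients, but only for $k<d$.
- It applies to randomized algorithms with a small probability of success.

The proof is in Appendix A.2, and we outline it here. As in [3], a schedule acts on quadratics through a polynomial $P$ with $P(0)=1$. We cut $[\ln\mu,\ln L]$ into $n$ cells of length $h=\ln\kappa/n$ and draw one log-eigenvalue from each. Let $a_j$ be the probability that $|P|$ is small at the $j$-th eigenvalue. Some schedule succeeds with probability at least $2^{-b}$, so that, apart from a few exceptional cells, $\sum_j\ln(1/a_j)$ is at most about $b\ln2$.

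We then show that the $j$-th cell multiplies the required degree by about
$$\exp\Big(\frac h2-\frac{h^2\ln(1/a_j)}{2\pi^2}\Big),$$
whatever the shape of the set on which $|P|$ is small. The product of these factors is $\sqrt\kappa\,2^{-bh^2/(2\pi^2)}$. The square in $h^2$ explains why the threshold is quadratic in the dimension.

Besides [3], the closest earlier work we know of is by Musco, Musco and Sidford [11, Theorem 3]. They spread eigenvalues over geometric scales, and show that approximating $1/x$ on small intervals around them requires degree $\Omega(\kappa^{1/5})$. We use such a spectrum too. Their bound concerns one prescribed union of intervals, whereas here the algorithm chooses the set and only its probability is controlled.

Our analytic tools are classical: Carleman's differential inequality [5], Agmon's exponential weights [1], and Picone's identity. The connection between square-root growth of Green's functions and density in the sense of capacity is due to Andrievskii [2] and to Carleson and Totik [6].

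## 4 How Much Side-Information Breaks the Bound?

### 4.1 The Exact Value of a Bit

Let $N(\epsilon)$ be the least $k$ such that some algorithm with scalar coefficients and $b$ bits solves every quadratic in $\mathcal F$ to accuracy $\epsilon$ in $k$ iterations. For $b=0$ the Chebyshev rate is optimal, and the limit of $N(\epsilon)/\ln(1/\epsilon)$ is asymptotic to $\sqrt\kappa/4$.

**Theorem 2.** *Consider a sequence of parameters with $\kappa\to\infty$, $d\ge\ln^3\kappa$ and $b\ln^2\kappa/d^2\to\Delta\in[0,\infty)$. Then both the limit inferior and the limit superior of $N(\epsilon)/\ln(1/\epsilon)$ as $\epsilon\to0$ equal*
$$(1+o(1))\,\frac{\sqrt\kappa}{4}\;2^{-\Delta/(2\pi^2)},$$
*where $o(1)$ refers to the sequence of parameters. The upper bound is attained by a list of gradient descent schedules.*

The proof is in Appendix A.3. By Theorem 2, $o(d^2/\ln^2\kappa)$ bits do not even change the leading constant obtained in [3]. If instead $b\ln^2\kappa/d^2\to\infty$, then monotonicity in $b$ shows that the coefficient of $\ln(1/\epsilon)$ is $o(\sqrt\kappa)$. Hence the condition on $b$ in Theorem 1(1) has the optimal order.

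### 4.2 No Speedup from Fewer than $d$ Real Numbers

Quantities such as the trace of the Hessian or its leading eigenvalues are real numbers, so counting bits does not apply to them. They are, however, continuous in the function.

**Theorem 3.** *Let $I:\mathcal F\to\mathbb R^m$ be continuous on the quadratics. Suppose that the schedule is an arbitrary function of $I(f)$, and that these schedules have multiplicity $n>m$ in a common basis. Then for every $k$ there is a quadratic $f\in\mathcal F$ with*
$$f(x_p^{(k)})-f^*\ge\frac{R^2}{2(m+1)}\cdot\begin{cases}\mu\Big(\dfrac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2k},&\mu>0,\\[2mm]\dfrac{L}{(2k+1)^2},&\mu=0.\end{cases}$$

The proof, in Appendix A.4, uses Lebesgue's covering theorem. For $m=0$ these are the inequalities behind (1). For scalar coefficients, the condition $m<d$ is sharp. The ordered spectrum is a continuous map to $\mathbb R^d$, and gradient descent with the reciprocals of the nonzero eigenvalues as step sizes ends within $d$ steps.

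### 4.3 The Role of Multiplicity

One cannot replace $n$ by $d$ in Theorem 1 for general matrix coefficients. On a quadratic with Hessian $Q$, rule (2) can multiply a stored vector by $Q$ and move entries between coordinates. It can therefore multiply a stored number by $\operatorname{tr}Q^i$. By Newton's identities and the Cayley–Hamilton theorem, it can apply $\operatorname{adj}Q$ in $d^{O(1)}$ iterations.

Now $\operatorname{adj}(Q)\nabla f(x)=\det(Q)(x-x^*)$. An algorithm which knows $\det Q$ within a factor of two can thus halve its distance to $x^*$ every $d^{O(1)}$ iterations. This takes only $\log_2\lceil d\log_2\kappa\rceil$ bits.

## 5 Summary

The lower bounds (1) do not depend on obliviousness. For scalar coefficients, the accelerated rate remains a barrier until the algorithm has about $d^2/\ln^2\kappa$ bits, or $d$ continuous measurements, of the function. Our lower bounds apply to the whole class $\mathcal F$, but our matching upper bounds are for quadratics only. We do not know whether non-quadratic functions withstand more side-information.

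## Appendix A: Proofs

### A.1 Reduction to Polynomials, and Notation

Write $x=(x_{[1]},\dots,x_{[n]})$ according to the blocks of Definition 3, and fix a unit vector $e\in\mathbb R^{d/n}$. For $\lambda\in[\mu,L]^n$ and $\sum_jr_j^2\le R^2$, the function
$$f_\lambda(x)=\tfrac12\sum_j\lambda_j\|x_{[j]}-r_je\|^2$$
belongs to $\mathcal F$ and has minimum $0$.

Fix a schedule, and identify each coefficient with its repeated block. By induction, the $j$-th block of $x_i^{(k)}$ is $r_j\lambda_js_{k,i}(\lambda_j)$, where $s_{0,i}=0$ and
$$s_{k+1,i}(\eta)=\sum_l\Big(\big(\eta A_{il}^{(k)}+B_{il}^{(k)}\big)s_{k,l}(\eta)-A_{il}^{(k)}e\Big).$$
Hence $P(\eta)=1-\eta\,e^\top s_{k,p}(\eta)$ is a real polynomial of degree at most $k$ which depends only on the schedule. It satisfies $P(0)=1$ and
$$f_\lambda(x_p^{(k)})\ge\tfrac12\sum_j\lambda_jr_j^2P(\lambda_j)^2.\tag{3}$$

In the analytic arguments we rescale to $\mu=1$ and put $T=\ln\kappa$. The letter $K$ denotes a nonempty finite union of nondegenerate closed intervals in $[1,\kappa]$. We use three standard facts [14, Chapters 3–5, in particular Theorems 5.3.2, 5.5.2 and 5.5.7].

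- **(G1)** The Green's function of $K$ has the form $g(z)=\int\ln|z-\eta|\,d\nu(\eta)+\text{const}$, for a probability measure $\nu$ on $K$. It is continuous on $\mathbb C$, zero on $K$, and positive and harmonic elsewhere.
- **(G2)** If $\deg P\le k$ and $P(0)=1$, then $\max_K|P|\ge e^{-kg(0)}$. Conversely, there are polynomials $P_k$ of degree $k$, with all zeros in $K$ and $P_k(0)=1$, such that $(\max_K|P_k|)^{1/k}\to e^{-g(0)}$.
- **(G3)** A compact subset of $\mathbb R$ of length $4a>0$ carries a probability measure $\tau$ with $\iint-\ln|x-x'|\,d\tau\,d\tau\le\ln(1/a)$.

Given $K$, let $E=\ln K\subset[0,T]$. Writing $\langle\cdot\rangle$ for the average over $\theta\in[0,\pi]$, define
$$u(t,\theta)=g(e^{t+i\theta}),\qquad y(t)=\langle u^2\rangle^{1/2},\qquad D(t)=\int_{-\infty}^t\langle|\nabla u|^2\rangle .$$

A *cell* is an interval $J=[t_-,t_+]$ of length $h\in(0,1]$. Its *sine law* is the distribution with density $\frac\pi{2h}\sin\frac{\pi(t-t_-)}h$ on $J$. If $a$ is the probability of $E$ under this law, we put
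$$\gamma=(1+h^2)\,h\ln\frac1a,\qquad\alpha=\max\Big\{0,\ \frac12-\frac\gamma{2\pi^2}\Big\}.\tag{4}$$
A subscript $j$ refers to the $j$-th cell.

### A.2 Proof of Theorem 1

Part 2 follows from part 1 applied with $\mu=300\epsilon/R^2$. We prove part 1.

If $n<T$, then $b<1$ and there is only one schedule. The claim then follows from Theorem 3 with $m=0$, since $\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\le4/\sqrt\kappa$. This case does not arise in the randomized statement. So assume $h=T/n\le1$. Define $\ell$ by $e^{-2\ell}=100\epsilon/R^2$. We may assume $\ell>0$.

**The hard distribution.** Split $[0,T]$ into $n$ cells of length $h$, and draw $\ln\lambda_j$ independently from the sine law of the $j$-th cell. Let
$$q_j=e^{-(j-1)h/2},\qquad r_j^2=R^2hq_j/3.$$
Since $1-e^{-h/2}\ge h/3$, we have $\sum_jq_j\le3/h$, and so $\sum_jr_j^2\le R^2$.

Suppose a schedule with polynomial $P$ solves $f_\lambda$, and let $S=\{j:|P(\lambda_j)|>e^{-\ell}\}$. As $\lambda_j\ge q_j^{-2}$, inequality (3) gives
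$$\sum_{j\in S}\frac1{q_j}\le\frac1{16h}.\tag{5}$$
In particular, $h|S|\le1/16$. Using $e^{-4/q}\le e^{-4}q$ for $0<q\le1$, the number of sets $S$ satisfying (5) is at most
$$e^{1/(4h)}\prod_j\big(1+e^{-4/q_j}\big)\le\exp\Big(\frac1{4h}+\frac{3e^{-4}}h\Big)\le e^{1/(3h)}.$$

For each schedule, let $K$ be the set $\{\eta\in[1,\kappa]:|P(\eta)|\le e^{-\ell}\}$ with its isolated points removed. A given schedule produces a given $S$ with probability at most $\prod_{j\notin S}a_j$. By the union bound, there are a schedule and a set $S$ satisfying (5) for which
$$\sum_{j\notin S}\ln\frac1{a_j}\le b\ln2+\frac1{3h}.\tag{6}$$
For a randomized algorithm, first fix a list which succeeds with probability at least $\varsigma$ over $\lambda$. This yields (6) with $b+\log_2(1/\varsigma)$ in place of $b$.

**Bounding the Green's function.** Fix this schedule. Call a cell *good* if $j\notin S$ and $\alpha_j\ge1/4$, and let $\Phi=\sum_{\text{good}}h\alpha_j$. By (4),
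$$\alpha_j\mathbf 1[\alpha_j\ge1/4]\ge\frac12-\frac{\gamma_j}{\pi^2}.$$
Since $bh^2\le1$, inequality (6) gives
$$\Phi\ge\frac12\Big(T-\frac1{16}\Big)-\frac2{\pi^2}\Big(\ln2+\frac13\Big)\ge\frac T2-\frac14\ge0.4 .$$

We claim that $1/g(0)\ge e^\Phi/60$. By Lemma 2, we have $y\ge g(0)$ and $0\le y'\le1$, the derivative $y'$ is nondecreasing, and it increases across a good cell by at least $\frac14h\alpha_j\,y(t_-)$. Summing gives $1/g(0)\ge\Phi/4$, which proves the claim when $\Phi\le2$.

Suppose $\Phi>2$. Each $h\alpha_j$ is at most $1/2$, so there are disjoint initial and final runs of the good cells on each of which $\sum h\alpha_j\in[1/2,1]$. Let $t'$ be the end of the initial run and $t''$ the start of the final run.

The initial run gives $y'(t')\ge g(0)/8$, so $D(t')=y(t')y'(t')\ge g(0)^2/8$. The final run gives $y(t'')\le8$, so $D(t'')\le8$. Applying Lemma 2(a) to the good cells between them, and using that $D$ is nondecreasing,
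$$8\ge e^{2(\Phi-2)}g(0)^2/8 .$$
The claim follows because $8e^2<60$.

Finally, (G2) gives $k\ge\ell/g(0)\ge\ell\sqrt\kappa\,e^{-1/4}/60\ge\ell\sqrt\kappa/80$. ∎

### A.3 Proof of Theorem 2

Put $\sigma=\Delta\ln2$ and $Z=T^{1/3}$. We call $[0,Z]$ and $[T-Z,T]$ the *end zones*. Asymptotic notation refers to the sequence of parameters.

**Lower bound.** Split each end zone into $\lfloor d/Z\rfloor$ equal cells, and split the rest of $[0,T]$ into $d-2\lfloor d/Z\rfloor$ equal cells. The middle cells have length $h\sim T/d\to0$, and the end cells have length $h'\sim hT^{-1/3}$. Draw the $\ln\lambda_j$ independently from the sine laws, and take $r_j=R/\sqrt d$.

By (3), success forces $|P(\lambda_j)|\le e^{-\ell}$ for every $j$, where now $e^{-2\ell}=2d\epsilon/R^2$. Define $K$ as in A.2. For some schedule,
$$\sum_j\ln(1/a_j)\le b\ln2,\tag{7}$$
and $k\ge\ell/g(0)$ by (G2). Condition (7) does not involve $\epsilon$, and $\ell/\ln(1/\epsilon)\to1/2$ as $\epsilon\to0$. It therefore suffices to prove, for every sequence of sets satisfying (7), that
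$$\ln\frac2{g(0)}\ge\frac T2-\frac\sigma{2\pi^2}-o(1).\tag{8}$$

Over the end cells, $\sum h'\gamma_j\le2h'^2b\ln2=O(T^{-2/3})$. Hence the end cells with $\gamma_j>T^{-1/3}$ have total length $o(1)$, and Lemma 3 applies. With $M$ from that lemma, bounded convergence gives, for $|s|\le1$,
$$\frac{y(M+s)^2}{g(0)^2e^M}\to\frac{e^s}2,\qquad\frac{y(T-M+s)^2}{4e^{-M}}\to\frac{e^s}2 .$$
These functions are convex in $s$, so their derivatives at $0$ converge as well. Since $(y^2)'=2D$,
$$\frac{D(T-M)}{D(M)}=(1+o(1))\frac{4e^{-2M}}{g(0)^2}.$$

On the other hand, (7) gives $\sum_jh_j\gamma_j\le(1+h^2)h^2b\ln2=\sigma+o(1)$. Applying Lemma 2(a) to all cells contained in $[M,T-M]$,
$$\ln\frac{D(T-M)}{D(M)}\ge T-2M-\frac\sigma{\pi^2}-o(1).$$
The last two displays imply (8).

**Upper bound.** If $\Delta=0$, the Chebyshev step sizes suffice. Assume $\Delta>0$, and put $\beta=b\ln2/d\sim\sigma d/T^2$.

Split $[0,T]$ into $\lfloor e^\beta\rfloor$ equal pieces. The side-information names a piece containing each of the $d$ log-eigenvalues, so it takes at most $2^b$ values. Let $E$ be the union of the named pieces and the two end zones, and let $K=\exp E$.

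Run gradient descent with the reciprocals of the zeros of $P_k$ from (G2) as step sizes. Its error is at most $\frac12LR^2\max_KP_k^2$. There are finitely many possible sets $K$, so
$$\limsup_{\epsilon\to0}\frac{N(\epsilon)}{\ln(1/\epsilon)}\le\max_K\frac1{2g(0)}.$$
It remains to prove the reverse of (8) for every sequence of such sets.

*Boundary values.* Lemma 3 applies, since cells inside the end zones have $\gamma=0$. Let $\Lambda=T-2M$, $\Omega=[M,T-M]\times[0,\pi]$ and $v=\ln u$.

The function $u(t,0)$ vanishes within distance $1$ of $t=M$ and of $t=T-M$. By Schwarz reflection and interior estimates for harmonic functions, the convergence in Lemma 3 then holds with all derivatives on $\{s=0\}\times[0,\pi]$. We may therefore divide by $\sin(\theta/2)$, and obtain, uniformly in $\theta\in(0,\pi]$,
$$v_t(M,\theta)\to\tfrac12,\qquad v_t(T-M,\theta)\to\tfrac12,\tag{9}$$
$$v(T-M,\theta)-v(M,\theta)=\ln\frac2{g(0)}-M+o(1).\tag{10}$$

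*A test function.* The $j$-th named piece lies within $\delta=Te^{-\beta}$ of its center $t_j$. Put $\beta'=\ln\frac1{d\delta}=\beta-\ln(dT)$. Since $d\ge T^3$, we have $\beta'\sim\beta$. Define
$$\zeta_j=\min\Big\{1,\ \frac1{\beta'}\ln^+\frac{|(t,\theta)-(t_j,0)|}\delta\Big\},\qquad1\le j\le d.$$
Let $\zeta_0=\min\{1,T\rho\}$, where $\rho$ is the distance to the end zones on the line $\theta=0$. Finally, let $\zeta=\min_{0\le j\le d}\zeta_j$.

The function $\zeta$ vanishes on $E\times\{0\}$, is nondecreasing in $\theta$, and equals $1$ for $\theta\ge1/T$. The set where $\zeta(t,0)<1$ has length $O(Z)$. Moreover,
$$\iint_\Omega|\nabla\zeta|^2\le\sum_{j=0}^d\iint_\Omega|\nabla\zeta_j|^2\le O(ZT)+\frac{\pi d}{\beta'}.$$
Put $c=\sigma/(2\pi T)$ and $\varphi=\sin(\theta/2)+c\zeta$. Then
$$|\nabla\varphi|^2=\tfrac14\cos^2(\theta/2)+c\cos(\theta/2)\,\zeta_\theta+c^2|\nabla\zeta|^2.$$
The middle term integrates to at most $c\int(1-\zeta(t,0))\,dt=o(1)$. Therefore
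$$\iint_\Omega|\nabla\varphi|^2\le\frac{\pi\Lambda}8+\frac\sigma{4\pi}+o(1).\tag{11}$$

*Picone's identity.* Where $u>0$, harmonicity gives
$$\operatorname{div}(\psi^2\nabla v)=|\nabla\psi|^2-|\psi\nabla v-\nabla\psi|^2$$
for Lipschitz $\psi$. Integrate this over $\Omega$ with $\psi=(\varphi-\eta)_+$, which vanishes near $E\times\{0\}$. The horizontal sides contribute nothing, since by symmetry $v_\theta=0$ on them away from $E\times\{0\}$.

Let $\eta\downarrow0$. By (9) and $c\to0$, the contributions of the two vertical sides cancel up to $o(1)$. Since $\varphi_t=0$ for $\theta\ge1/T$, we get
$$\int_{1/T}^\pi\big(\sin\tfrac\theta2+c\big)^2\int_M^{T-M}v_t^2\,dt\,d\theta\le\iint_\Omega|\nabla\varphi|^2+o(1).$$
Here $\int_{1/T}^\pi(\sin\frac\theta2+c)^2d\theta=\frac\pi2+\frac{2\sigma}{\pi T}+O(T^{-2})$.

Let $X$ be the infimum over $\theta$ of the absolute value of the left side of (10). By Cauchy–Schwarz and (11),
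$$X^2\le\frac{\Lambda\big(\frac{\pi\Lambda}8+\frac\sigma{4\pi}+o(1)\big)}{\frac\pi2+\frac{2\sigma}{\pi T}+O(T^{-2})}=\frac{\Lambda^2}4\Big(1-\frac{2\sigma+o(1)}{\pi^2T}\Big).$$
Thus $X\le\frac\Lambda2-\frac\sigma{2\pi^2}+o(1)$. By (10), $\ln\frac2{g(0)}\le\frac T2-\frac\sigma{2\pi^2}+o(1)$, as required. ∎

### A.4 Proof of Theorem 3

Take $r_j=R/\sqrt{m+1}$ for $j\le m+1$. For the other blocks, take $r_j=0$ and $\lambda_j=L$. Then $I$ induces a continuous map on the cube $C=[\mu,L]^{m+1}$. For $z\in I(C)$, let $P_z$ be the polynomial of the corresponding schedule.

By the Chebyshev bounds [3, Lemmas 2 and 3], there is $\eta_z\in[\mu,L]$ at which $\eta P_z(\eta)^2$ is at least $\mu\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^{2k}$ if $\mu>0$, and at least $L/(2k+1)^2$ if $\mu=0$. By (3), it suffices to find $\lambda\in C$ having a coordinate equal to $\eta_{I(\lambda)}$.

Suppose there is none. Let $C_z$ be the compact set of points of $C$ with some coordinate equal to $\eta_z$. Then $z\notin I(C_z)$, so the open sets $V_z=\mathbb R^m\setminus I(C_z)$ cover $I(C)$. A compact subset of $\mathbb R^m$ has arbitrarily fine finite closed covers in which no point lies in more than $m+1$ sets [9]. Choose such a cover of $I(C)$ with each member inside some $V_z$.

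The preimage of a member is compact and misses the corresponding $C_z$. Split it into disjoint compact pieces according to the signs of the numbers $\lambda_j-\eta_z$. No piece meets two opposite faces of $C$, and no point of $C$ lies in more than $m+1$ pieces.

This contradicts Lebesgue's covering theorem [9, Chapter IV]: if finitely many closed sets cover an $(m+1)$-cube and none meets two opposite faces, then $m+2$ of them have a common point. ∎

## Appendix B: Technical Lemmas

We use the notation of A.1.

**Lemma 1.** *Let $J$ be a cell with $a>0$. Let $F$ be a Lipschitz function on $J\times[0,\pi]$ which vanishes on $(E\cap J)\times\{0\}$. Then*
$$\iint|\nabla F|^2\ge\alpha^2\iint F^2,\qquad\int_JF(t,0)^2dt\le(h+\gamma)\iint|\nabla F|^2 .$$

*Proof.* Translate so that $J=[0,h]$. We only use $\gamma\ge(1+h^2)h\ln(1/a)$, so by passing to a limit we may assume $\gamma>0$. Expand
$$F=F_0(\theta)+\sum_{m\ge1}F_m(\theta)\sqrt2\cos\frac{m\pi t}h,$$
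and put $W=\sum_{m\ge1}mF_m(0)^2$.

We first bound $F_0(0)$. The image of $E\cap J$ under $t\mapsto2\cos(\pi t/h)$ has length $4a$. Pull back the measure given by (G3) to a measure $\tau$ on $E\cap J$, and let $c_m=\int\sqrt2\cos(m\pi t/h)\,d\tau$. For $0<r<1$, the inequality $|1-re^{i\phi}|\ge\sqrt r\,|1-e^{i\phi}|$ gives
$$\begin{aligned}\sum_{m\ge1}\frac{2r^m}m\cos mx\cos mx'&=-\ln\big|(1-re^{i(x+x')})(1-re^{i(x-x')})\big|\\&\le-\ln|2\cos x-2\cos x'|-\ln r.\end{aligned}$$
Integrating and letting $r\uparrow1$, we obtain $\sum c_m^2/m\le\ln(1/a)$. The cosine series of a Lipschitz function converges uniformly, so
$$0=\int F(t,0)\,d\tau=F_0(0)+\sum_{m\ge1} c_mF_m(0).$$
By Cauchy–Schwarz,
$$F_0(0)^2\le W\ln(1/a).\tag{12}$$

Next, with $x_m=m\pi/h$, Parseval's identity gives
$$\frac1h\iint\big(|\nabla F|^2-\alpha^2F^2\big)=\sum_{m\ge0}\int_0^\pi\big(F_m'^2+(x_m^2-\alpha^2)F_m^2\big).\tag{13}$$
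If $\chi>0$ on $[0,\pi]$, $\chi''=z\chi$ and $\chi'(\pi)=0$, then integration by parts shows that
$$\int_0^\pi(G'^2+zG^2)=\int_0^\pi\Big(G'-\frac{\chi'}\chi G\Big)^2-\frac{\chi'(0)}{\chi(0)}G(0)^2.$$

For $m\ge1$, take $\chi=\cosh(\omega(\pi-\theta))$ with $\omega^2=x_m^2-\alpha^2$. The $m$-th term of (13) is then at least $\omega\tanh(\pi\omega)F_m(0)^2$. As $x_m\ge\pi$ and $\alpha\le1/2$, both $\omega/x_m$ and $\tanh(\pi\omega)$ are at least $1-1/(4x_m^2)$. Hence
$$\omega\tanh(\pi\omega)\ge x_m(1-h^2/2)\ge\frac{x_m}{1+h^2}.$$
The terms with $m\ge1$ therefore sum to at least $\pi W/((1+h^2)h)$.

For $m=0$, take $\chi=\cos(\alpha(\pi-\theta))$. This term is at least $-\alpha\tan(\pi\alpha)F_0(0)^2$. If $\alpha>0$, then $\tan(\pi\alpha)=\cot\frac\gamma{2\pi}\le2\pi/\gamma$. So in all cases $\alpha\tan(\pi\alpha)\le\pi/\gamma$, and by (12) the term is at least $-\pi W/((1+h^2)h)$. This proves the first inequality.

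The same bound on the terms $m\ge1$, with $0$ in place of $\alpha$, gives $W\le\iint|\nabla F|^2$. By (12),
$$\int_JF(t,0)^2dt=h\sum_{m\ge0}F_m(0)^2\le h\big(1+\ln(1/a)\big)W.$$
This proves the second inequality. ∎

**Lemma 2.** *The function $y$ is convex and continuously differentiable, with $yy'=D$, $y\ge g(0)$ and $0\le y'\le1$. For every cell $[t_-,t_+]$ with $a>0$:*

*(a) $D(t_+)\ge e^{2h\alpha}D(t_-)$;*

*(b) $y'(t_+)-y'(t_-)\ge h\alpha^2y(t_-)$;*

*(c) $\int_{t_-}^{t_+}u(t,0)^2dt\le\pi(h+\gamma)\big(D(t_+)-D(t_-)\big)$.*

*Proof.* We first replace $u$ by the locally Lipschitz function $w=(u-\eta)_+$, where $0<\eta<g(0)$, and define $y$ and $D$ from $w$.

The function $w^2$ is locally $C^{1,1}$, is even and $2\pi$-periodic in $\theta$, and has Laplacian $2|\nabla w|^2$ almost everywhere. Averaging gives $(y^2)''=2\langle|\nabla w|^2\rangle$. As $t\to-\infty$, we have $y\to g(0)-\eta$ and $(y^2)'\to0$. Hence $yy'=\langle ww_t\rangle=D\ge0$.

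By Cauchy–Schwarz, $y'^2\le\langle w_t^2\rangle\le D'=yy''+y'^2$, so $y$ is convex. Since $y=t+O(1)$ as $t\to\infty$, it follows that $y'\le1$.

Apply the first inequality of Lemma 1 to $F=\psi(t)w$. Since $\langle|\nabla F|^2\rangle=(\psi^2D)'+\psi'^2y^2$, we get
$$\big[\psi^2D\big]_{t_-}^{t_+}+\int_{t_-}^{t_+}\psi'^2y^2\ge\alpha^2\int_{t_-}^{t_+}\psi^2y^2 .$$
The choice $\psi=e^{-\alpha t}$ gives (a). The choice $\psi=1/y$ gives $\int y''/y\ge h\alpha^2$, which implies (b) because $y''\ge0$ and $y$ is nondecreasing. The second inequality of Lemma 1, with $F=w$, gives (c).

Now let $\eta\downarrow0$. Both $y$ and $D$ increase to their values for $u$, and $D$ remains finite because
$$2D(t)\le y(t+1)^2.\tag{14}$$
The identity $y(t)^2-y(t')^2=2\int_{t'}^tD$ and all the inequalities pass to the limit. ∎

**Lemma 3.** *Consider a sequence of sets $K$ with $\kappa\to\infty$. Suppose that for each fixed $M_0$, the set $[0,M_0]\cup[T-M_0,T]$ is covered, up to length $o(1)$, by non-overlapping cells with $\max_j(h_j+\gamma_j)=o(1)$. Then there is a sequence $M\to\infty$ with $M\le T^{1/4}$ such that*
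$$\frac{u(M+s,\theta)}{g(0)e^{M/2}}\to e^{s/2}\sin\frac\theta2,\qquad\frac{u(T-M+s,\theta)}{2e^{-M/2}}\to e^{s/2}\sin\frac\theta2,$$
*pointwise and boundedly on $[-1,1]\times(0,\pi]$.*

*Proof.* By (G1),
$$0\le g(z)\le g(-r)\quad\text{whenever }|z|\le r.\tag{15}$$

*Left end.* The functions $g/g(0)$ are positive and harmonic off $[1,\infty)$, and equal $1$ at the origin. By Harnack's inequality and (15), they are uniformly bounded on bounded sets. Let $U$ be a subsequential limit, locally uniform off $[1,\infty)$.

By (14), the functions $u/g(0)$ are bounded in $H^1([0,M_0+1]\times[0,\pi])$ for each $M_0$. Their traces on $[0,M_0]\times\{0\}$ tend to zero in $L^2$. Indeed, this follows from Lemma 2(c) on the covered part, and from boundedness on the rest.

The trace is weakly continuous on $H^1$, so $U$ has zero trace. By reflection, $U$ vanishes continuously on both sides of $(1,\infty)$. In the variable $\sqrt{1-z}$, it is a positive harmonic function on the right half-plane which is bounded near $0$ and vanishes on the rest of the imaginary axis. The Herglotz representation and $U(0)=1$ determine it uniquely. Thus
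$$g(z)/g(0)\to\operatorname{Re}\sqrt{1-z}.$$

*Right end.* Apply the same argument to $g(\kappa z)/g(-\kappa)$. Every subsequential limit is positive and harmonic off $[0,1]$, is bounded near $[0,1]$, and vanishes on $(0,1)$. By Bôcher's theorem at infinity and the maximum principle, it is a positive multiple of the Green's function of $[0,1]$, which is $2\operatorname{Re}\operatorname{arsinh}\sqrt{-z}$. This function and $g(\kappa z)$ both have flux $2\pi$ through the circle $|z|=2$. Comparing fluxes gives
$$g(\kappa z)\to2\operatorname{Re}\operatorname{arsinh}\sqrt{-z}.$$

Both limits are locally uniform off $[0,\infty)$. On that domain, as $M\to\infty$, the functions
$$e^{-M/2}\operatorname{Re}\sqrt{1-e^Mz}\qquad\text{and}\qquad e^{M/2}\operatorname{Re}\operatorname{arsinh}\sqrt{-e^{-M}z}$$
tend locally uniformly to $\operatorname{Re}\sqrt{-z}$, which equals $e^{s/2}\sin(\theta/2)$ at $z=e^{s+i\theta}$. Letting $M$ grow sufficiently slowly gives the stated convergence. Boundedness follows from (15). ∎
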